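# Learning Customer Preferences from a Single Bundle Menu

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* A firm posts one menu of bundles and never changes a price. We ask whether its sales determine the joint distribution of customers' valuations. Existing guarantees for correlated valuations rely on price variation. *Methodology/results:* We study Gaussian valuations and allow latent segments, product synergies and unobserved no-purchases. Suppose the model has $d$ parameters and the menu has $J$ bundles that satisfy a necessary rank condition. At almost every parameter and price vector, the model is unidentified if $J<d$, locally identified if $J\ge d$, and globally identified if $J\ge d+1$. The proof develops a functional transcendence argument for Gaussian integrals over polyhedra. The same count governs the cost of learning while pricing. In the basic Gaussian model, for almost every parameter and vector of bundle costs, the local minimax regret over $T$ customers has order $\sqrt T$ if $J<d$ and order $\log T$ if $J\ge d$. *Managerial implications:* Bundle discounts can replace price experiments. Under full mixed bundling in the basic model, this happens once the firm sells four products.

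## 1. Introduction

A firm that prices meal combinations, insurance packages or software suites needs to know how much customers value each product and how those values move together. The usual way to find out is to vary prices. Such experiments sacrifice profit, and many historical datasets contain none.

Chen et al. (2022) propose to learn from bundle sales. In their model a purchase places the customer's Gaussian valuation vector in an incentive-compatibility (IC) polyhedron, and an EM algorithm fits the parameters. They extend the algorithm to segments, synergies and censored demand. Their identification theorem covers only the base model, and it uses $I+1$ menus in which the $I$ products are sold separately, at two prices each. Bundle discounts play no part in it. They also point out that it is hard to tell whether counting equations and unknowns decides identifiability.

What bundle sales themselves reveal is thus an open question. A menu with $J$ bundles gives $J$ equations, but these are Gaussian integrals over polyhedra that share their facets. Hidden identities could make them redundant. Even independent equations could have a second solution far from the truth.

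We obtain three results.

- **Counting decides identification.** One generically priced menu identifies the model globally once it has more bundles than the model has parameters. The bundles need only satisfy a necessary rank condition. The theorem covers the base model and all three extensions, in any combination.
- **The cost of learning has a threshold.** When $J\ge d$, the profit-maximizing menu is itself informative for generic costs, and a greedy policy has logarithmic regret. When $J<d$, every policy has worst-case regret of order at least $\sqrt T$.
- **A method for polyhedral data.** We show that too many coincidences between choice probabilities force algebraic coincidences between the distances from the mean to the faces of the IC polyhedra. Elementary geometry then recovers the parameters.

## 2. Literature Review

The idea that a bundle discount can substitute for a price change is due to Ma and Simchi-Levi (2022). They take independent valuations and a discount on the grand bundle, and reconstruct a linear demand curve for each product without a parametric assumption. Jedidi et al. (2003) and Letham et al. (2014) estimate correlated valuations by Bayesian and copula methods. Our model is that of Chen et al. (2022). To our knowledge, no earlier result identifies it from one menu.

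A second stream concerns Gaussian vectors observed through a convex partition. Fotakis et al. (2021) estimate the mean. Kalavasis et al. (2026) show that the mean is unidentified exactly when almost all cells are slabs in a common direction. Both take the covariance as known. Cherapanamjeri et al. (2025) identify a probit covariance from choices among varying triples. Our model is also a pure characteristics model (Berry and Pakes 2007), which Dunker et al. (2022) identify nonparametrically from rich variation across markets. We use a single finite partition and treat covariances and mixing weights as unknown.

In dynamic pricing, Broder and Rusmevichientong (2012) obtain regret of order $\sqrt T$ in general and $\log T$ when demand curves are assumed to be well separated. See also Keskin and Zeevi (2014), and Dai et al. (2026) on menus as a source of feedback. We use the statistical arguments of the first paper. Our contribution is to determine which regime bundle pricing is in.

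Our method descends from Ax (1971). Lemma A.3 adapts the connection-form argument that Blázquez-Sanz et al. (2021) use to prove Ax–Schanuel theorems, and we prove the version we need. We also use the identities of Plackett (1954) and Naiman and Wynn (1997). Organizing polyhedral integrals along chains of faces goes back to work on spherical volumes (Aomoto 1977). Améndola and Rodriguez (2026) apply Ax's theorem to a different statistical question, the modes of Gaussian mixtures.

## 3. Bundle Sales Data from One Menu

There are $I$ products. The menu lists distinct nonzero bundles $x_1,\dots,x_J\in\{0,1\}^I$ at prices $p\in\mathbb R^J$. A single product counts as a bundle. The outside option has $x_0=0$ and $p_0=0$. A customer with valuation vector $V$ selects the alternative $j$ that maximizes
$$U_j=x_j^\top V+x_j^\top Ax_j-p_j .$$
The unknown synergy matrix $A$ lies in a given linear space $\mathcal A$ of strictly upper triangular matrices.

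There are $K$ segments. Segment $k$ has weight $w_k>0$ and $V\sim\mathcal N(\mu_k,\Sigma_k)$, with $\Sigma_k$ positive definite. The firm observes the expected sales
$$q_j(\theta,p)=\sum_{k=1}^K w_k\,\mathbb P_k(j\text{ is chosen}),\qquad j=1,\dots,J,$$
where $\theta\in\Theta$ collects the weights, means, covariances and $A$.

If no-purchases are recorded, the weights sum to one. If demand is censored, they are unknown arrival rates with no constraint on their sum. The number of parameters is
$$d=K\,\frac{I(I+3)}2+\dim\mathcal A+\begin{cases}K-1&\text{if no-purchases are recorded,}\\ K&\text{if demand is censored.}\end{cases}$$
The *base model* has $K=1$, $\mathcal A=\{0\}$ and recorded no-purchases.

**Assumption 1.** The linear map $(\mu,A)\mapsto(x_j^\top\mu+x_j^\top Ax_j)_{j=1}^J$ is injective on $\mathbb R^I\times\mathcal A$.

Without synergies, this says that the bundles span $\mathbb R^I$. If it fails, distinct parameters give identical utilities, and no price variation can separate them. We maintain it throughout.

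## 4. Theoretical Properties

### 4.1. Identifiability

**Definition 1.** The menu $p$ *identifies* $\theta$ if every $\theta'\in\Theta$ with $q(\theta',p)=q(\theta,p)$ equals $\theta$ up to relabeling the segments.

A large menu can fail to identify the model.

**Example 1.** In the base model, offer all $2^I-1$ bundles at the sums of item prices $r_1,\dots,r_I$. Choices depend only on the signs of $V_i-r_i$. Rescaling these differences leaves sales unchanged, so no variance is identified.

Our main result shows that such failures are exceptional.

**Theorem 1 (Identification from one menu).** *The following hold for Lebesgue-almost every $(\theta,p)\in\Theta\times\mathbb R^J$.*

1. *If $J<d$, sales are constant on a manifold of parameters through $\theta$ of dimension $d-J$.*
2. *If $J\ge d$, the Jacobian $\partial_\theta q(\theta,p)$ has rank $d$, so $\theta$ is locally identified.*
3. *If $J\ge d+1$, the menu $p$ identifies $\theta$.*

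In part 3 the competitor $\theta'$ is unrestricted. It may be distant or non-generic. By Fubini's theorem, for almost every $\theta$, giving the bundles independent discounts with densities produces an identifying menu with probability one, however small the discounts are. Table 1 lists some cases.

**Table 1.** Menu sizes that suffice under Assumption 1.

| Model | $I$ | $d$ | Sufficient $J$ | Possible bundles |
|---|---|---|---|---|
| Base | 4 | 14 | 15 | 15 |
| Base | 10 | 65 | 66 | 1,023 |
| Censored, all pairwise synergies | 6 | 43 | 44 | 63 |
| Censored, all pairwise synergies, three segments | 10 | 243 | 244 | 1,023 |

The theorem rests on a rigidity statement. The identity $q(\theta,p)=q(\theta',p)$ places $J$ equations on $2d+J$ variables, so one expects a solution set of dimension $2d$. Proposition A.1 shows that a larger family of solutions, along which both $(\theta,p)$ and $(\theta',p)$ move freely, must be trivial.

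The argument has three stages. First, sales are sums of orthant probabilities that solve a triangular linear differential system. Its coefficients involve *thresholds*, which are signed distances associated with nested faces of the IC polyhedra. Second, a family of solutions that is too large forces some thresholds of $\theta'$ to equal thresholds of $\theta$ up to sign. Third, a dimension count spreads this agreement to every face, and the thresholds determine the parameters. Appendices A.1–A.4 give the proof.

### 4.2. Convergence of the EM Algorithm

Chen et al. (2022) prove local convergence of population EM with known covariance, under a nondegeneracy assumption. Theorem 1 supplies the nondegeneracy and lets the covariance be unknown.

Consider the base model with $J\ge d$. The Jacobian of the population EM map at the truth is $\mathrm{Id}-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_c\succeq\mathcal I_o$ are the complete and observed Fisher information matrices (Dempster et al. 1977). By part 2, $\mathcal I_o\succ0$ for almost every $(\theta,p)$. The eigenvalues of the Jacobian then lie in $[0,1)$, so EM converges locally at a linear rate, jointly in $(\mu,\Sigma)$.

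## 5. Extension to Dynamic Bundle Pricing

A profit-maximizing firm does not draw its prices at random, so we next ask whether the optimal menu is informative. Take the base model, and let $c_j$ be the known cost of supplying bundle $j$. Expected profit and the loss from mispricing are
$$\Pi(\theta,p)=(p-c)^\top q(\theta,p),\qquad \Delta(\theta,p)=\max_{\tilde p}\Pi(\theta,\tilde p)-\Pi(\theta,p).$$

In each period $t\le T$, the firm posts $p_t$ using past data and observes the choice of one new customer. For a set $B$ of parameters, the minimax regret is
$$R_T(B)=\inf_{\text{policies}}\ \sup_{\theta\in B}\ \sum_{t=1}^T\mathbb E_\theta\,\Delta(\theta,p_t).$$

The *greedy policy* starts from any estimate in $B$. In phase $r=1,2,\dots$, it offers the optimal menu for its estimate to $2^r$ customers. Its next estimate is a point of $B$ whose predicted shares are closest to those just observed.

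**Theorem 2 (The cost of learning).** *For almost every $(\theta_0,c)\in\Theta\times\mathbb R^J$ and every sufficiently small closed ball $B$ centered at $\theta_0$, as $T\to\infty$,*
$$R_T(B)\asymp\begin{cases}\log T&\text{if }J\ge I(I+3)/2,\\ \sqrt T&\text{if }J<I(I+3)/2.\end{cases}$$
*In the first case the greedy policy attains the rate.*

The constants depend on the bundles, $c$ and $B$. Full mixed bundling has $J=2^I-1$, so its regret has order $\sqrt T$ for $I\le3$ and $\log T$ for $I\ge4$.

The $\sqrt T$ lower bound needs more than a failure of identification. Some direction that is invisible at the optimal menu must also move the optimal prices. The transcendence argument supplies such a direction. The proof is in Appendix A.5.

## 6. Conclusion

For Gaussian bundle demand, counting equations is generically enough. One menu recovers correlations, segments, synergies and market size once it has more bundles than parameters. In the base model, the same count separates logarithmic from square-root regret.

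Several questions remain. We do not decide global uniqueness at $J=d$, and we give no explicit constants or polynomial-time estimator. The exceptional null sets are not explicit either. In particular, Theorem 1 does not address lower-dimensional price families such as bundle-size pricing, and Theorem 2 does not address exactly additive costs when $J>I$.

## Appendix A. Proofs

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $e_1,\dots,e_J$ be the unit vectors of $\mathbb R^J$, and set $e_0=0$.

### A.1. Choice Probabilities

An affinely dependent set of alternatives can tie only if $(A,p)$ satisfies a nontrivial linear equation. Delete one such hyperplane for each minimal dependent set. Call the remaining components of $\Theta\times\mathbb R^J$ *chambers*.

We use standard facts about regular triangulations (De Loera et al. 2010). On a chamber, the sets of alternatives that are jointly optimal at some valuation are the faces of a fixed triangulation $\mathcal T$ of $\operatorname{conv}\{x_0,\dots,x_J\}$. Every $x_j$ is an extreme point of the cube and hence a vertex of $\mathcal T$. The function that is affine on each face and equals $U_j$ at $x_j$ is concave. We reserve *simplex* for faces with $I+1$ vertices. Any two simplices are linked by a sequence of simplices in which neighbors share $I$ vertices.

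Fix a segment and drop its index. Put $b_j=\mathbb EU_j$, and give the space of bundles the inner product $x^\top\Sigma y$. For a face $\sigma$, let $g_\sigma$ be the gradient of the affine function on $\sigma$ with values $b_j$. Put $Q_\sigma=|g_\sigma|^2$, which is zero for a vertex.

For a face $\tau=\sigma\cup\{l\}$, the *threshold* $t_{\sigma\tau}$ is the component of $g_\tau$ along the unit normal to $\sigma$ in $\tau$ that points toward $x_l$. Thus
$$Q_\tau=Q_\sigma+t_{\sigma\tau}^2. \tag{A.1}$$
Conditional on a tie in $\sigma$, with common utility $U_\sigma$, the threshold is the mean of $U_l-U_\sigma$ divided by its standard deviation.

Define a matrix $G$, indexed by nonempty faces, by
$$G_{\sigma\tau}=e^{-Q_\sigma/2}\,\mathbb P\big(U_l>U_\sigma\ \text{for all } l\in\tau\setminus\sigma\ \big|\ \text{tie in }\sigma\big)\quad\text{for }\sigma\subseteq\tau,$$
with all other entries zero. It is triangular and invertible. The *depth* of the position $(\sigma,\tau)$ is $|\tau|-|\sigma|$. Depths add under matrix multiplication and never exceed $I$.

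**Lemma A.1.** *On a chamber,*
$$\mathbb P(j\text{ is chosen})=\sum_{\tau\ni j}(-1)^{|\tau|-1}G_{\{j\}\tau},\qquad \mathrm dG=\Omega G. \tag{A.2}$$
*Here $\Omega$ is a matrix of one-forms supported on $\sigma\subseteq\tau$. Its coefficients are built from $(\theta,p)$ by rational operations and square roots. Its entries of depth zero and one are $-\mathrm dQ_\sigma/2$ and $\mathrm dt_{\sigma\tau}/\sqrt{2\pi}$.*

*Proof.* Fix a valuation with distinct utilities. The subcomplex induced on $\{l:U_l\ge U_j\}$ is a deformation retract of a superlevel set of a concave function, so its Euler characteristic is one. The same holds for $\{l:U_l>U_j\}$, unless $j$ is chosen and this set is empty. Subtracting the two Euler characteristics and taking expectations gives the first identity.

The probability in $G_{\sigma\tau}$ is a nonsingular normal distribution function. Its upper limits $t_{\sigma,\sigma\cup\{l\}}$ and correlations $\rho_{lm}$ do not depend on $\tau$. Its derivative in a limit is the univariate density times the conditional probability of the remaining inequalities. Its derivative in $\rho_{lm}$ is the bivariate density times the analogous conditional probability (Plackett 1954).

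The new conditioning events are ties in $\sigma\cup\{l\}$ and $\sigma\cup\{l,m\}$. The exponentials in the densities convert $e^{-Q_\sigma/2}$ into the corresponding factors for these faces. This gives $\mathrm dG=\Omega G$, with depth-two entries $\mathrm d\rho_{lm}/(2\pi\sqrt{1-\rho_{lm}^2})$ and none deeper. ∎

**Lemma A.2.** *Across all segments, the functions $Q_{k,\sigma}$ with $|\sigma|\ge2$ are pairwise distinct on a chamber. The squared thresholds are nonconstant and pairwise distinct, except that the two thresholds of an edge are negatives of each other.*

*Proof.* Each function involves $\mu_k$ and no other mean, so we may fix $k$. Only price differences matter, so we may treat $p_0$ as a variable.

For $\tau=\sigma\cup\{l\}$, the threshold is a positive multiple of $b_l-\sum_{j\in\sigma}\lambda_jb_j$. Here $\lambda$ gives the barycentric coordinates of the projection of $x_l$ on the affine hull of $\sigma$. No $\lambda_j$ vanishes identically, as is seen from a $\Sigma$ that makes $\tau$ equilateral. Hence $t_{\sigma\tau}^2$, like $Q_\tau$, involves exactly the prices in $\tau$.

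For a fixed $\tau$ with $|\tau|\ge3$, the thresholds are components of the freely varying vector $g_\tau$ along nonparallel directions. Their squares therefore differ. ∎

### A.2. The Transcendence Argument

An *equivalence family* is an analytic immersion $(\theta,\theta',p)$ of an open ball $S\subset\mathbb R^s$ with two properties:

- $(\theta,p)$ and $(\theta',p)$ are submersions into chambers, possibly different ones;
- $q(\theta,p)=q(\theta',p)$ on $S$.

Fix such a family. From now on $G$ and $\Omega$ are block diagonal, with one block for each segment on each of the two sides. By (A.2), equality of sales reads
$$\Lambda G\xi=0. \tag{A.3}$$
Here $\xi_\tau=(-1)^{|\tau|-1}$. The column of $\Lambda$ for vertex $j$ and segment $k$ is $w_ke_j$ on the unprimed side and $-w'_ke_j$ on the primed side. Its other columns vanish.

Let $F$ be the fraction field of the real-analytic functions on $S$, with subfields $F_0=\mathbb R(\theta,p)$ and $F_1=\mathbb R(\theta,\theta',p)$. Let $n\le d$ be the transcendence degree of $F_1$ over $F_0$, and put
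$$\nu=J+d+n-s\ge0 .$$

Let $\mathrm{Der}$ be the $F$-vector space of all $\mathbb R$-linear derivations of $F$. Recall that an element is algebraic over a subfield exactly when it is killed by every derivation that vanishes on that subfield. Derivations obey the chain rule for algebraic functions, but need not obey it for $\exp$ or $\Phi$. We measure the failure by the $F$-linear map
$$\omega(\delta)=G^{-1}\big(\delta G-\Omega(\delta)G\big),$$
where $\Omega(\delta)$ is obtained by replacing each coordinate differential $\mathrm dy$ with $\delta y$.

**Lemma A.3.** *The real matrices in $\omega(\mathrm{Der})$ form a Lie algebra $\mathfrak h$ that spans $\omega(\mathrm{Der})$ over $F$. Moreover:*

*(a) The vectors $\Lambda GH\xi$, for $H\in\mathfrak h$, span a space of dimension at most $\nu$ over $F$.*

*(b) If $\nu=0$, each $H\in\mathfrak h$ satisfies $\delta G=GH$ for some $\delta$ vanishing on $F_1$, and $\Lambda GH_1\cdots H_r\xi=0$ for all $H_1,\dots,H_r\in\mathfrak h$.*

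*Proof.* On each chamber, $\mathrm dG=\Omega G$ with $G$ invertible gives $\mathrm d\Omega=\Omega\wedge\Omega$. This is an identity between algebraic functions. Hence the operators $\nabla_\delta=\delta-\Omega(\delta)$ satisfy $[\nabla_\delta,\nabla_{\delta'}]=\nabla_{[\delta,\delta']}$ for all derivations. Since $G^{-1}\nabla_\delta G=\delta+\omega(\delta)$ as operators,
$$\omega([\delta,\delta'])=\delta\,\omega(\delta')-\delta'\omega(\delta)+[\omega(\delta),\omega(\delta')]. \tag{A.4}$$

The coordinate derivations $\partial_1,\dots,\partial_s$ of $S$ lie in $\ker\omega$. By (A.4), $\omega(\mathrm{Der})$ is stable under each $\partial_i$. Take its reduced row echelon basis. The derivatives of a basis element lie in the space and vanish in all pivot positions, so they are zero. The basis is therefore real. Applying (A.4) to real $\omega(\delta)$ and $\omega(\delta')$ shows that $\mathfrak h$ is closed under brackets.

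The derivations vanishing on $F_1$ have codimension $J+d+n$ in $\mathrm{Der}$. They satisfy $\delta G=G\omega(\delta)$, so (A.3) gives $\Lambda G\omega(\delta)\xi=0$. The $\partial_i$ are independent modulo these derivations, because the family is an immersion. Hence the kernel of $\delta\mapsto\Lambda G\omega(\delta)\xi$ has codimension at most $\nu$. This proves (a).

If $\nu=0$, these two kinds of derivations span $\mathrm{Der}$, which gives the first claim of (b). Applying the resulting derivations successively to (A.3) gives the second. ∎

List the thresholds of both sides, as functions on $S$ and up to sign, without repetition as $\ell_1,\dots,\ell_m$. Call these *letters*. Each is nonconstant. Let $N_a$ be the matrix with entry $\pm1$ at each depth-one position where $t_{\sigma\tau}=\pm\ell_a$, and zero elsewhere.

**Lemma A.4.** *For each $a$, the algebra $\mathfrak h$ contains a matrix equal to $N_a$ plus entries of depth at least two.*

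*Proof.* Put $\Phi_0=\Phi-\frac12$. For an analytic function $z$ on $S$, define linear functionals on $\mathrm{Der}$ by
$$\chi[z](\delta)=e^{z/2}\,\delta e^{-z/2}+\tfrac12\delta z,\qquad \psi[z](\delta)=\delta\Phi_0(z)-\varphi(z)\,\delta z-\Phi_0(z)\,\chi[z^2](\delta).$$
Then $\chi$ is additive in $z$, and $\psi$ is odd in $z$. Also $\chi[z]=0$ only if $z$ is constant, since otherwise $e^{-z/2}$ is transcendental over $\mathbb R(z)$.

At depth one, $G_{\sigma\tau}=e^{-Q_\sigma/2}\Phi(t_{\sigma\tau})$. Direct multiplication gives
$$\omega_{\sigma\sigma}=\chi[Q_\sigma],\qquad \omega_{\sigma\tau}=\psi[t_{\sigma\tau}]-\tfrac12\chi[t_{\sigma\tau}^2].$$
By (A.1), $\chi_a=\chi[\ell_a^2]$ and $\psi_a=\psi[\ell_a]$ thus factor through $\omega$ and define real functionals on $\mathfrak h$. For $X,Y\in\mathfrak h$, the bracket $[X,Y]$ has zero diagonal and depth-one part $\sum_au_a(X,Y)N_a$, where
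$$u_a(X,Y)=\psi_a(X)\chi_a(Y)-\chi_a(X)\psi_a(Y).$$
It suffices to show that the span $E$ of the vectors $u(X,Y)$ is $\mathbb R^m$.

Bracketing once more shows that $E$ is stable under $\operatorname{diag}(\chi_a(Y))$ for every $Y\in\mathfrak h$. So $E$ is a direct sum over groups of letters having the same functional $\chi_a$. If $E\ne\mathbb R^m$, some nonzero $\alpha\perp E$ is supported on one group.

Let $z$ be the square of one letter in that group. By additivity of $\chi$, its letters satisfy $\ell_a^2=z+z_a$ for distinct real constants $z_a$. Since $\chi[z]\ne0$, orthogonality gives $\sum_a\alpha_a\psi_a=\beta\chi[z]$ for a real $\beta$. This holds on $\mathfrak h$ and therefore on $\mathrm{Der}$. It follows that every derivation killing $z$ also kills
$$f=e^{z/2}\Big(\beta+\sum_a\alpha_a\Phi_0(\ell_a)\Big).$$

Hence $f$, with $\ell_a=\pm\sqrt{z+z_a}$, is an algebraic function of $z$ on an interval. Choose $a$ with $\alpha_a\neq0$, and continue $f$ analytically around $-z_a$ and no other branch point. Only the $a$th term changes sign. Subtracting the two branches shows that $e^{z/2}\Phi_0(\sqrt{z+z_a})$ is algebraic. This is impossible, because it grows exponentially as $z\to+\infty$. ∎

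A *flag* in a block is a chain $\{j\}=\sigma_0\subset\sigma_1\subset\dots\subset\sigma_I$ of faces. Its *first edge* is $\sigma_1=\{j,l\}$, and we identify the two chains that differ only in $\sigma_0$. Its *word* $(a_1,\dots,a_I)$ lists the letters of its successive thresholds. By Lemma A.2 these letters are distinct, and their set determines the flag among all flags on its side.

A product of $I$ matrices $N_a$ has nonzero entries only in vertex rows, so left multiplication by $G$ fixes it. Therefore
$$(-1)^I\Lambda GN_{a_1}\cdots N_{a_I}\xi=\epsilon\,w_k(e_j-e_l)-\epsilon'w'_{k'}(e_{j'}-e_{l'}). \tag{A.5}$$
The first term is present exactly when $(a_1,\dots,a_I)$ is the word of an unprimed flag. That flag has segment $k$, first edge $\{j,l\}$ and sign $\epsilon=\prod_it_{\sigma_{i-1}\sigma_i}/\ell_{a_i}$. The second term is defined in the same way on the primed side.

Since depths above $I$ do not occur, Lemma A.4 gives
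$$[N_{a_1},[N_{a_2},\dots,N_{a_I}]\cdots]\in\mathfrak h. \tag{A.6}$$
For the word of a flag, this bracket is a signed sum of products in distinct orders, including the given order. At most one order contributes on each side.

### A.3. Rigidity

**Proposition A.1.** *If $J\ge d$, then on every equivalence family with $s>2d$, the parameter $\theta'$ is a fixed relabeling of $\theta$.*

*Proof.* The inequality $J\ge d$ implies $I\ge2$. Let
$$L=\{y\in F^J:\ y^\top\Lambda GH\xi=0\text{ for all }H\in\mathfrak h\},$$
with the convention $y_0=0$. Lemma A.3(a) gives $\dim L\ge s-d-n$. Since $s\ge2d+1$ and $s\ge J+d$,
$$\dim L+n\ge\max(d+1,J). \tag{A.7}$$
In particular $L\ne0$.

Put alternatives $j$ and $l$ in the same *class* if $y_j=y_l$ for all $y\in L$. There are at least $\dim L+1$ classes. Fix $y\in L$ taking different values on different classes. Call a face *split* if it meets at least two classes.

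Take a primed flag in segment $k'$ whose first edge $\{j',l'\}$ is split, and let $H$ be its bracket (A.6). By (A.5), the equation $y^\top\Lambda GH\xi=0$ requires an unprimed flag with the same set of letters, and
$$w'_{k'}(y_{j'}-y_{l'})=\pm w_k(y_j-y_l). \tag{A.8}$$
These letters are algebraic over $F_0$. Every split face of the primed triangulation $\mathcal T'$ lies in such a flag. So by (A.1), $Q'_{k,\sigma}$ is algebraic over $F_0$ for all $k$ and all split $\sigma\in\mathcal T'$.

**Step 1: the primed weights are algebraic over $F_0$.** If $w'_{k'}$ were transcendental, Chevalley's extension theorem would give a valuation $\operatorname{val}$ of the field $F$, trivial on $F_0$, with $\operatorname{val}w'_{k'}<0$. The edge graph of $\mathcal T'$ is connected. By the ultrametric inequality, the minimum of $\operatorname{val}(y_j-y_l)$ over all pairs is therefore attained at a split edge of $\mathcal T'$. Applying (A.8) to that edge produces a pair with a smaller value, a contradiction.

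**Step 2: $n=0$.** Let $W$ be the space of vectors
$$v=\big((\dot\mu_k,\dot\Sigma_k)_k,\dot A\big)=\big((\delta\mu'_k,\delta\Sigma'_k)_k,\delta A'\big),$$
where $\delta$ ranges over derivations vanishing on $F_0$. By Step 1, $\dim W=n$. A dot will denote the derivative at $(\theta',p)$ in direction $v$. Each $v\in W$ satisfies
$$\dot Q_{k,\sigma}=0\quad\text{for all }k\text{ and all split }\sigma\in\mathcal T'. \tag{A.9}$$
These are linear equations in at most $d$ unknowns. For an edge $\{j,l\}$ we have $Q=\beta^2/\Gamma$, where $\beta=b'_l-b'_j$ and $\Gamma$ is the squared length of the edge. Its equation is
$$2\dot\beta\,\Gamma=\beta\,\dot\Gamma. \tag{A.10}$$

We first show that $\dot\Sigma_k=0$ on $W$. Choose a split simplex $\tau_0$. Its split edges connect all its vertices, so their directions span $\mathbb R^I$. Their equations have rank at least $I$, as the coefficients of $\dot\mu_1$ show.

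Order the simplices, starting from $\tau_0$, so that each shares $I$ vertices with an earlier one. Each later simplex introduces at most one new vertex. Measure prices relative to a vertex of $\tau_0$. The other $J$ prices are then algebraically independent over $\mathbb R(\theta')$.

At least $\dim L-I$ classes miss $\tau_0$. Take them in order of appearance. For each, let $j$ be its first vertex and $\tau$ the simplex that introduces it. Every edge and triangle of $\tau$ containing $j$ is split. Add the equations (A.9) for these faces to those already imposed.

Suppose every such addition lowered the dimension of the solution space. Then $n\le d-I-(\dim L-I)$, contradicting (A.7). So some addition, say at $(j,\tau)$, leaves the solution space unchanged.

That space contains $W$. It has a basis whose entries are rational in $\theta'$ and the earlier prices, and so do not involve $p_j$. Take a basis vector and any segment. In (A.10) for an edge of $\tau$ at $j$, only $\beta$ involves $p_j$. Hence $\dot\Gamma=0$ and $\dot\beta=0$.

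For a triangle of $\tau$ at $j$, write $Q=\boldsymbol\beta^\top\boldsymbol\Gamma^{-1}\boldsymbol\beta$, where $\boldsymbol\beta$ and $\boldsymbol\Gamma$ are the mean differences and Gram matrix of its two edges at $j$. Its equation now reduces to
$$(\boldsymbol\Gamma^{-1}\boldsymbol\beta)_1(\boldsymbol\Gamma^{-1}\boldsymbol\beta)_2\,\dot\Gamma_{12}=0,$$
so $\dot\Gamma_{12}=0$. The edges of $\tau$ at $j$ form a basis of $\mathbb R^I$. Thus $\dot\Sigma_k=0$ for each basis vector, and hence on $W$.

For $v\in W$, equation (A.10) now says that
$$\dot b_{k,j}=x_j^\top\dot\mu_k+x_j^\top\dot Ax_j$$
takes equal values at the ends of each split edge. It is therefore constant on each split simplex. Comparing segments on $\tau_0$ gives $\dot\mu_k=\dot\mu_1$. By Assumption 1, the map $v\mapsto(\dot b_{1,j})_j$ embeds $W$ as a subspace $\bar W\subset F^J$.

A vector in $\bar W\cap L$ takes equal values at the ends of every edge, split or not, and so is zero. By (A.7), $\bar W\oplus L=F^J$. If some simplex were not split, a split and an unsplit simplex would share an edge $\{j,l\}$. All vectors of $\bar W$ and of $L$ would then have equal coordinates at $j$ and $l$, which is impossible. So every simplex is split, and $\bar W=0$. Thus $n=0$, and $s\ge J+d$ gives $\nu=0$.

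**Step 3: the thresholds agree.** By Lemmas A.3(b) and A.4, the vector (A.5) vanishes for every word. So each unprimed flag has a primed partner with the same word, the same first edge and the same weight. When both start at the same vertex, they also have the same product of thresholds.

The weights on each side are distinct functions on $S$. After a fixed relabeling, $w'_k=w_k$ and partners lie in the same segment. Fix that segment.

By (A.1), each face $\sigma$ with $|\sigma|\ge2$ has a primed face $\sigma'$ of equal size with $Q'_{\sigma'}=Q_\sigma$. By Lemma A.2, $\sigma'$ does not depend on the flag through $\sigma$. It contains the first edge of the flag, which may be any edge of $\sigma$. Hence $\sigma'=\sigma$. Consequently $t'_{\sigma\tau}=\pm t_{\sigma\tau}$ for every threshold, and the signs multiply to one along each flag.

**Step 4: the parameters agree.** Work at a point of $S$ where no threshold vanishes and $p$ is outside the range of the map in Assumption 1. Such points are dense, because that range has dimension $I+\dim\mathcal A<J$.

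Place a triangle $\sigma$ isometrically in $\mathbb C$. For each counterclockwise edge $(j,l)$, with unit direction $u_{jl}$,
$$\zeta_{jl}:=t_{\{j\}\{j,l\}}+\mathrm i\,t_{\{j,l\}\sigma}=g_\sigma\,\overline{u_{jl}} .$$
The ratios of consecutive numbers $\zeta_{jl}^2$ are $e^{2\mathrm i\alpha}$, where $\alpha$ runs over the interior angles. Do the same for $\theta'$, with the same cyclic order of vertices.

Complete the three chains to flags using the same faces above $\sigma$. Step 3 shows that the three numbers $\zeta_{jl}^2$ are either all unchanged or all conjugated when $\theta$ is replaced by $\theta'$. Conjugation would replace every angle $\alpha$ by $\pi-\alpha$, violating the angle sum. So each triangle has the same angles under $\Sigma_k$ and $\Sigma'_k$.

Any two edges are linked through a sequence of triangles. All edge lengths therefore scale by one factor $r>0$, and $\Sigma'_k=r^2\Sigma_k$. The edge thresholds give $b'_l-b'_j=\pm r(b_l-b_j)$. The signs agree around each triangle, since the three differences are nonzero and sum to zero. Thus $b'=\lambda b$ with $\lambda=\pm r$.

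This places $(1-\lambda)p$ in the range of the map in Assumption 1, so $\lambda=1$. Hence $\Sigma_k'=\Sigma_k$, and Assumption 1 gives $\mu'_k=\mu_k$ and $A'=A$. Continuity extends these equalities to $S$. ∎

### A.4. Proof of Theorem 1

By Lemma A.1, $q$ is analytic on each chamber. So $\partial_\theta q$ attains its maximal rank there on an open set of full measure.

**Part 1.** This rank is at most $J$, and the constant rank theorem applies.

**Part 2.** Suppose the maximal rank on some chamber is below $d$. Then there is locally a nonvanishing analytic vector field in the $\theta$ directions along which $q$ is constant. Let $\theta'(\theta,p,u)$ be its flow at time $u$. Near $u=0$, this is an equivalence family of dimension $J+d+1>2d$. By Proposition A.1, $\theta'$ does not depend on $u$, a contradiction.

**Part 3.** Let $Z$ be the set of chamber points where the rank is $d$, and put $f(\theta,p)=(q(\theta,p),p)$. The map $f$ is locally Lipschitz, and the complement $Z^c$ is null. So $f(Z^c)$ has zero $(J+d)$-dimensional Hausdorff measure. Since $f$ is an immersion on $Z$, the set $Z\cap f^{-1}(f(Z^c))$ is null. We may therefore consider only competitors $(\theta',p)\in Z$.

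Cover $Z$ by countably many open sets $Z_i$, each mapped diffeomorphically by $f$ onto an analytic submanifold that is the zero set of analytic functions in an open set $O_i\subset\mathbb R^{2J}$. On a connected component of $Z\cap f^{-1}(O_i)$, the points mapped into $f(Z_i)$ form an analytic subset. This subset is either null or the whole component.

In the second case, $(\theta',p)=(f|_{Z_i})^{-1}f(\theta,p)$ is a local diffeomorphism. It defines equivalence families of dimension $J+d>2d$, so $\theta'$ is a relabeling of $\theta$ by Proposition A.1. Discarding the countably many null sets completes the proof. ∎

### A.5. Proof of Theorem 2

Let $M=\partial_pq$. For $j\ne l$, the entry $M_{jl}$ is the density of $U_j-U_l$ at zero times the probability that both are optimal given their tie. No three vertices of the cube are collinear, so the other utility differences have positive conditional variance. Hence $M$ is locally Lipschitz in $(\theta,p)$, including across chamber walls.

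Moreover, $-M$ is a weighted Laplacian of the connected graph of adjacent IC polyhedra, with row and column $0$ deleted. So $M$ is symmetric and negative definite. We may then write
$$\nabla_p\Pi=M\,(C(\theta,p)-c),\qquad C(\theta,p):=p+M^{-1}q .$$

**Lemma A.5.** *Fix a null set $\mathcal E\subset\Theta\times\mathbb R^J$ containing the chamber walls. For almost every $(\theta_0,c)$, the optimal menu $p^*(\theta)$ is unique and analytic near $\theta_0$, and $(\theta_0,p^*(\theta_0))\notin\mathcal E$. For $\theta$ near $\theta_0$ and some $\gamma>0$,*
$$\Delta(\theta,p)\ge\gamma\min\{1,|p-p^*(\theta)|^2\}\quad\text{for all }p,$$
*and $\Delta(\theta,p)\le\gamma^{-1}|p-p^*(\theta)|^2$ for $p$ near $p^*(\theta_0)$.*

*Proof.* The price paid lies between $\underline p=\min_{0\le j\le J}p_j$ and $\underline p+\|V\|_1$. So $\Pi$ extends continuously to prices in $(-\infty,\infty]^J$, and it tends to $-\infty$ as $\underline p\to-\infty$, locally uniformly in $\theta$. A maximizer therefore exists.

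No maximizer has an infinite price. Indeed, offer the missing bundle at a positive markup above all other finite markups. It attracts a positive mass of customers, because it is an extreme point of the cube, and each of them yields more profit than before.

The optimal value is convex in $c$, and $-q(\theta_0,p)$ is a subgradient for every maximizer $p$. The map $q(\theta_0,\cdot)$ is injective because $M$ is negative definite. So the maximizer is unique for almost every $c$.

The map $(\theta,p)\mapsto(\theta,C(\theta,p))$ is locally Lipschitz, so it sends $\mathcal E$ to a null set. By Sard's theorem, its critical values on the chambers are null too. Outside these sets, the maximizer avoids $\mathcal E$, and the Hessian $M\,\partial_pC$ there is nonsingular and hence negative definite. The implicit function theorem, Taylor's theorem and compactness give the remaining claims. ∎

For a parameter direction $\eta$, write $\partial_\eta=\sum_i\eta_i\partial_{\theta_i}$.

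**Lemma A.6.** *(a) If $\partial_\eta q(\theta,p)=0$ for all $p$ in a nonempty open set, then $\eta=0$.*

*(b) For almost every $(\theta,p)$, some $\eta$ has $\partial_\eta C\ne0$. If $J<d$, it can be chosen with $\partial_\eta q=0$.*

*Proof.* (a) Work in a chamber and take a simplex $\tau\ni0$. Differentiate the no-purchase probability in (A.2) once in each price of $\tau\setminus\{0\}$. Only the term for $\tau$ survives. It is a nonzero constant times the density of $V$ at the point where $\tau$ ties. That point fills an open set as $p$ varies. So the Gaussian density has zero derivative along $\eta$ on an open set, which forces $\eta=0$.

(b) Apply Appendix A.2 to the trivial family $\theta'=\theta$ on a ball in a chamber, for which $\nu=0$. For each edge $\{j,l\}$, let $H$ be the bracket (A.6) of a flag starting with that edge. Lemma A.3(b) gives a derivation $\delta$ that kills $(\theta,p)$ and satisfies $\delta G=GH=H$.

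Then $\delta q=\pm(e_j-e_l)$, and $\delta$ kills every non-vertex row of $G$. By (A.2), all derivatives of $q$ of positive order are combinations of entries of those rows with algebraic coefficients. So $\delta$ kills them too.

Let the entries of $\eta$ be polynomials in the entries of $\partial_\theta q$, and suppose that
$$\partial_\eta C=M^{-1}\partial_\eta q-M^{-1}(\partial_\eta M)M^{-1}q$$
vanishes identically. Applying $\delta$ gives $(\partial_\eta M)M^{-1}(e_j-e_l)=0$ for every edge. These vectors $e_j-e_l$ span $\mathbb R^J$. Hence $\partial_\eta M=0$, and then $\partial_\eta q=0$. For a constant $\eta\ne0$ this contradicts (a), so the first claim follows by analyticity.

If $J<d$, Cramer's rule gives vector fields $\eta$ of the above form that are a basis of the nonzero space $\ker\partial_\theta q$ almost everywhere. Suppose $\partial_\eta C\equiv0$ for each of them. Then $\partial_\eta M=0$, that is, $(\partial_{p_j}\partial_\theta q)\eta=0$ for all $j$. Differentiating $(\partial_\theta q)\eta=0$ now gives $\partial_{p_j}\eta\in\ker\partial_\theta q$. The kernel is thus locally independent of $p$, contradicting (a). So one of the analytic functions $\partial_\eta C$ is nonzero almost everywhere on the chamber. ∎

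Let $\mathcal E$ consist of the walls and the exceptional sets of Theorem 1 and Lemma A.6(b). Take $(\theta_0,c)$ as in Lemma A.5, and write $p^0=p^*(\theta_0)$.

**Upper bounds.** Suppose $J\ge d$. Then $\partial_\theta q(\theta_0,p^0)$ is injective. For small $B$ there is $\gamma'>0$ with
$$|q(\theta,p)-q(\tilde\theta,p)|\ge\gamma'|\theta-\tilde\theta|\quad\text{for all }\theta,\tilde\theta\in B,\ p\in p^*(B).$$
The greedy estimate after phase $r$ thus has mean squared error $O(2^{-r})$. By Lemma A.5 each phase costs $O(1)$, and there are $O(\log T)$ phases.

Suppose $J<d$. By Lemma A.6(a), finitely many menus have an injective stacked Jacobian at $\theta_0$. Offer each to $\lceil\sqrt T\rceil$ customers, fit the observed shares over $B$, and commit to the optimal menu for the estimate. The mean squared error is $O(T^{-1/2})$, so the regret is $O(\sqrt T)$.

**Lower bounds.** Take $\eta$ from Lemma A.6(b) at $(\theta_0,p^0)$, and put $\theta_u=\theta_0+u\eta\in B$ for $|u|\le u_0$. Differentiating $C(\theta,p^*(\theta))=c$ gives $\partial_\eta p^*(\theta_0)\ne0$. So for small $u_0$, the distance $|p^*(\theta_u)-p^*(\theta_v)|$ is at least a constant times $|u-v|$.

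Fix a policy, and let $r_t(u)$ be its expected loss in period $t$ under $\theta_u$. The Bretagnolle–Huber inequality states that $P(D)+P'(D^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $D$. Apply it to the event that $p_t$ is closer to $p^*(\theta_v)$ than to $p^*(\theta_u)$. With Lemma A.5, this gives
$$r_t(u)+r_t(v)\ge\gamma''(u-v)^2e^{-\mathrm{KL}_t(u,v)} \tag{A.11}$$
for some $\gamma''>0$, where $\mathrm{KL}_t$ is the divergence between the laws of the history before period $t$.

A choice is a function of the menu and a Gaussian valuation. By data processing, each period adds $O((u-v)^2)$ to the divergence. Take $v=u+u_0/\sqrt t$ and integrate (A.11) over $u\in[-u_0,0]$. This gives $\int_{-u_0}^{u_0}r_t(u)\,\mathrm du=\Omega(1/t)$. Summing over $t$ yields $R_T(B)=\Omega(\log T)$.

If $J<d$, we also have $\partial_\eta q(\theta_0,p^0)=0$. For $p$ near $p^0$, all shares are bounded away from zero and
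$$|q(\theta_v,p)-q(\theta_0,p)|=O\big(|v|\,(|p-p^0|+|v|)\big).$$
The one-period divergence is therefore $O\big(v^2(\Delta(\theta_0,p)+v^2)\big)$. The same bound holds for all other $p$ by data processing, because $\Delta(\theta_0,p)$ is then bounded away from zero.

Take $v=u_0T^{-1/4}$. Either the regret at $\theta_0$ exceeds $\sqrt T$, or $\mathrm{KL}_t(0,v)=O(1)$ for all $t\le T$. In the latter case, summing (A.11) shows that the regrets at $\theta_0$ and $\theta_v$ add up to $\Omega(Tv^2)=\Omega(\sqrt T)$. ∎
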